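# The Limits of the Laplace Mechanism for Compressive PCA

Claude

*Autonomous unpublished manuscript*

**Abstract** Private compressive learning releases a sum of features of the records, perturbed by Laplace noise scaled to its $L^1$ sensitivity. We ask how much better features can help for principal component analysis (PCA). Consider records in the unit ball of $\mathbb R^d$, a rank $k\le cd$, a worst-case excess risk $\alpha\le c$ and a privacy budget $\varepsilon\le1$, where $c$ is a small absolute constant. Up to a factor $O(\log d)$, the best Laplace sketch needs
$$\frac{kd}{\alpha\varepsilon}\sqrt{\min(d,\,k/\alpha)}$$
records. The lower bound holds for arbitrary nonlinear features, sketch sizes and decoders. The upper bound is attained by the random quadratic sketch of Chatalic et al., with a two-step decoder. Correlated noise is known to need only $O(kd/(\alpha\varepsilon))$ records. That sketch can therefore be improved polynomially by changing the noise, but at most logarithmically by changing the features alone. We also show that, when $\varepsilon\le k^{-1/2}$, adaptively chosen Laplace queries still lose a factor $\Omega(\sqrt k/\log d)$.

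## 1 Introduction

Compressive learning [2] summarizes a dataset by the average of a feature map, called a sketch, and fits a model from this summary alone. Chatalic et al. [1] make the sketch differentially private by computing its sensitivity and adding noise. For PCA under pure differential privacy, they combine Laplace noise with the random quadratic features $x\mapsto(\omega_j^Tx)^2$.

Their noise level is sharp for these features. This leaves open whether the features are well chosen, and how many records are needed to learn from them. The choice matters, because $L^1$ sensitivity rewards sparsity: a histogram has sensitivity one however many cells it has. Hashing, thresholding or a sparse code of exponential size might thus need far less noise than quadratic features. We show that, for worst-case PCA, all such constructions gain at most a logarithmic factor.

**Summary of contributions** Let $k\le cd$, $\alpha\le c$ and $\varepsilon\le1$. Write $n_*=kd/(\alpha\varepsilon)$ for the optimal order of the number of records under pure differential privacy.

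- We prove a **lower bound for every feature map**. A sketch with Laplace noise scaled to its worst-case $L^1$ sensitivity needs $\Omega(n_*\sqrt{\min(d,k/\alpha)}/\log d)$ records (Theorem 1).
- We prove a **lower bound for adaptive Laplace queries**. They need $\Omega(n_*\min(\sqrt k/\log d,\,1/\varepsilon))$ records, even if the budget is tracked separately for each record (Theorem 2).
- We give a **nearly matching utility guarantee** for the mechanism of [1]. It needs $O(n_*\sqrt{\min(d,k/\alpha)})$ records (Theorem 3).

Equivalently, up to a factor $O(\log d)$, the best excess risk of a Laplace sketch of $n$ records is
$$\min\Big\{1,\ k\Big(\frac d{n\varepsilon}\Big)^{2/3},\ \frac{kd^{3/2}}{n\varepsilon}\Big\}.$$

**Related Work** Packing lower bounds for private PCA go back to [3, 4]. The order $n_*$ is attained by the $K$-norm mechanism [5] for the nuclear norm, analyzed by d'Orsi and Novikov [6] and in [7]. Recent work runs the exponential mechanism on low-rank sketches [8], and derives lower bounds for private PCA from data processing inequalities [9]. Bounds that hold for all private algorithms cannot exceed $n_*$. We know of no earlier bound above $n_*$ for Laplace sketches with unrestricted features.

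Laplace noise is known to be suboptimal when added directly to certain queries [5, 10] or basis expansions [11]. Li and Miklau [12] bound the error of all feature maps under linear decoding. Edmonds, Nikolov and Ullman [13] treat arbitrary additive noise under approximate privacy. These last two bounds rest on Euclidean sensitivity and do not detect the loss studied here.

Several of our tools are borrowed. Lemma 4 is a Gaussian variant of the subspace sampling estimates of Raz [14] and of Klartag and Regev [15], and uses hypercontractivity as in [15]. Lemma 5 uses a hybrid argument as in [16] and a multiscale coupling as in [17]. Lemma 6 follows the information-theoretic approach to adaptive data analysis [18]. Revealing extra information to keep a posterior well behaved, as in Section 5, is in the spirit of [19, 20]. Our decoder combines $\ell_1$ recovery from rank-one measurements [21, 22] with a debiasing step, familiar from low-rank regression [23].

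**Paper outline and reading guide** Section 2 gives the definitions. Section 3 shows that an accurate algorithm must learn a lot about a random subspace. Sections 4 and 5 bound what sketches and adaptive queries can learn about it. Section 6 proves the upper bound, and can be read directly after Section 2.

## 2 Compressive PCA with the Laplace Mechanism

We write $\mathcal B$ for the unit ball of $\mathbb R^d$ and $\Pi$ for the Euclidean projection onto it. The Euclidean and operator norms are denoted $\|\cdot\|$, and the Frobenius and nuclear norms $\|\cdot\|_F$ and $\|\cdot\|_*$. Unnumbered constants $c,C>0$ are absolute and may change between lines. All maps are measurable.

### 2.1 The Learning Task

For a dataset $\mathcal X\in\mathcal B^n$, let $M_{\mathcal X}=\frac1n\sum_ix_ix_i^T$. The excess risk of a rank-$k$ orthogonal projector $P$ is
$$\max_Q\operatorname{tr}(QM_{\mathcal X})-\operatorname{tr}(PM_{\mathcal X}),$$
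where $Q$ ranges over rank-$k$ orthogonal projectors.

**Definition 1** (Accuracy). *An algorithm is $\alpha$-accurate at size $n$ if, for every $\mathcal X\in\mathcal B^n$, it returns a rank-$k$ projector with excess risk at most $\alpha$ with probability at least $2/3$.*

The algorithm may know $n,k,\alpha$. It is $\varepsilon$-DP if adding or removing a record changes the probability of any event by a factor at most $e^\varepsilon$.

### 2.2 Laplace Sketches

We call *unit noise* a sequence of independent real variables $\xi_j$ whose log-densities are 1-Lipschitz. The main example is standard Laplace noise.

**Definition 2** (Laplace sketch). *A Laplace sketch with budget $\varepsilon$ releases*
$$Y=\sum_{i=1}^n\Phi(x_i,h_i)+\xi\in\mathbb R^m,\qquad\text{where }\sup_{x,h}\|\Phi(x,h)\|_1\le\varepsilon .$$
*Here $\xi$ is unit noise and the $h_i$ are hidden i.i.d. masks. The size $m$ and the map $\Phi$ are arbitrary, and may depend on a public random seed. The sketch is $\alpha$-accurate if it becomes so with some decoder.*

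Such a sketch is $\varepsilon$-DP. After division by the noise scale, the definition covers the noisy sums of [1, Section 4.1]. It also covers feature subsampling calibrated to the worst mask, as in [1, Lemmas 18, 20 and 22].

Other noise distributions are covered too. Suppose that $\Phi$ is deterministic, that the $\xi_j$ are independent with log-concave densities $e^{-V_j}$, and that the sketch is $\varepsilon$-DP. The privacy loss of coordinate $j$ has oscillation
$$|\Phi_j(x)|\,\big(V_j'(+\infty)-V_j'(-\infty)\big)\ \ge\ |\Phi_j(x)|\operatorname{Lip}(V_j).$$
These oscillations sum to at most $2\varepsilon$. Dropping the null features and rescaling the others gives a Laplace sketch with budget $2\varepsilon$.

### 2.3 Information-Theoretic Tools

Let $\phi(u)=u^2/2$ for $|u|\le1$, and $\phi(u)=|u|-1/2$ otherwise. This function is convex and 1-Lipschitz, and
$$\phi(u+v)\le|u|+v^2/2,\qquad\phi(u+v+w)\le3\big(\phi(u)+\phi(v)+\phi(w)\big).\tag{1}$$
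The log-likelihood ratio of $u+\xi_j$ to $v+\xi_j$ is bounded by $|u-v|$ in absolute value. By Hoeffding's lemma, its mean is also at most $(u-v)^2/2$. Hence
$$\mathrm{KL}(u+\xi_j\,\|\,v+\xi_j)\le2\phi(u-v).\tag{2}$$
We use the standard bound $I(U;V)\le\mathbf E\,\mathrm{KL}(P_{V|U}\|Q)$, valid for every law $Q$. We also use the Donsker–Varadhan inequality [24], mostly in the form
$$\mathbf E\,\Gamma(U,V)\le I(U;V)+\sup_v\log\mathbf E\,e^{\Gamma(U,v)}.\tag{3}$$

## 3 The Information Needed for PCA

In Sections 3 to 5 we assume that $1\le k\le cd$, $0<\alpha\le c$ and $0<\varepsilon\le1$, with $c$ small enough. In particular, $d$ exceeds any given absolute constant. Set
$$\ell=\lceil200\alpha n/k\rceil .$$

**Lemma 1.** *Let $z_1,\dots,z_s$ be i.i.d. $\mathcal N(0,I_d/d)$. If projectors $P_1,\dots,P_s$ of rank $k$ are computed from a random variable $T$ and independent randomness, then*
$$I(z_1,\dots,z_s;T)\ge\frac d4\,\mathbf E\sum_i\|P_iz_i\|^2-\frac{sk}2 .$$

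*Proof.* For fixed projectors, $\mathbf E\exp(\frac d4\sum_i\|P_iz_i\|^2)=2^{sk/2}$. Apply (3). □

The next lemma is the classical packing bound, in the form that we need.

**Lemma 2.** *If an $\varepsilon$-DP algorithm is $\alpha$-accurate at size $n$, then $\ell\varepsilon\ge d/20$ and $\ell\le400\alpha n/k$. In particular $n\ge ckd/(\alpha\varepsilon)$.*

*Proof.* Let $k'=\min(k,\lceil200\alpha n\rceil)$, so that $200\alpha n\le k'\ell\le n$. Draw $z_1,\dots,z_{k'}$ as in Lemma 1. Take $\ell$ copies of each $\Pi(z_i/2)$ and pad with zeros. This dataset has rank at most $k$.

With probability at least $0.99$, all $\|z_i\|$ lie in $[0.9,2]$. A successful output $P$ then satisfies $\frac\ell4\sum_i\|z_i-Pz_i\|^2\le\alpha n$, so $\sum_i\|Pz_i\|^2\ge0.79k'$. Lemma 1 gives $I(z;P)\ge k'(d/8-k/2)\ge k'd/10$.

Group privacy, relative to the all-zero dataset, gives $I(z;P)\le2\varepsilon k'\ell$. Thus $\ell\varepsilon\ge d/20$. This forces $\ell\ge2$, and hence $\ell\le400\alpha n/k$. □

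Repeated points are easy to locate with a histogram. The harder datasets below are spread over a subspace.

**Definition 3** (Subspace distribution). *For $A\in\mathbb R^{d\times s}$, let $\pi_A$ be the law of $\Pi(Ag/(2\sqrt d))$, where $g$ is uniform on the unit sphere of $\mathbb R^s$. We give $A$ i.i.d. $\mathcal N(0,1)$ entries, and write $\pi_0=\mathbf E\pi_A$ and $\pi f=\int f\,d\pi$.*

The dimension $s$ may be much larger than $k$, so one projector says little about $A$. We therefore add records that select which $k$ directions must be returned.

Write $A=(B+Z)/\sqrt2$, with $B,Z$ independent standard Gaussian matrices. Let $b_i$ and $z_i$ be the columns of $B/\sqrt d$ and $Z/\sqrt d$. Let $s$ be a multiple of $k$ with $s\le c_0\min(d,k/\alpha)$, for a small absolute constant $c_0$. For $J\subseteq\{1,\dots,s\}$ with $|J|\le k$, the dataset $\mathcal X_J$ consists of

- $s\ell$ i.i.d. records from $\pi_A$, the same for all $J$;
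- $\ell$ copies of $\Pi(b_i/2)$ for each $i\in J$;
- zeros, up to a total of $n$ records.

This is possible under the conclusion of Lemma 2, since $(s+k)\ell\le800c_0n$.

**Lemma 3.** *Assume the conclusion of Lemma 2. With probability at least $0.99$, the following hold.*

1. *If $|J|=k$ and $P$ has excess risk at most $\alpha$ on $\mathcal X_J$, then $\sum_{i\in J}\|Pz_i\|^2\ge k/20$.*
2. *If $s=k$ and $P$ has excess risk at most $\alpha$ on $\mathcal X_\emptyset$, then $\sum_{i\le k}\|Pz_i\|^2\ge k/20$.*

*Proof.* Let $\gamma=10^{-3}$, $U=[B,Z]/\sqrt d$ and $S=\frac1\ell\sum_{i\le s\ell}g_ig_i^T$, where the $g_i$ generate the i.i.d. records. The ratios $s/d$ and $1/\ell$ are small. Covariance concentration [25, Theorem 4.6.1] thus gives $\|U^TU-I\|\le\gamma$ and $\|S-I\|\le\gamma$ with probability at least $0.99$. On this event $\Pi$ moves no record, and
$$\frac{8n}\ell M_{\mathcal X_J}=UHU^T,\qquad H=\begin{pmatrix}S+2D_J&S\\S&S\end{pmatrix},$$
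where $D_J$ is the diagonal indicator matrix of $J$. In this scaling, the allowed excess risk is $8\alpha n/\ell\le0.04k$.

Up to an error $2\gamma$ in operator norm, $H$ is a direct sum of $2\times2$ blocks. They equal $\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$ for $i\in J$ and $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ otherwise. The first block has top eigenvalue $2+\sqrt2$ and is dominated by $\operatorname{diag}(13/4,21/4)$. The second has top eigenvalue $2<13/4$. In case 1 we therefore have
$$(1-\gamma)(2+\sqrt2-2\gamma)k-0.04k\ \le\ \operatorname{tr}(PUHU^T)\ \le\ (1+\gamma)\Big(\frac{13}4+2\gamma\Big)k+2\sum_{i\in J}\|Pz_i\|^2,$$
which gives the claim.

In case 2, every block is dominated by $\operatorname{diag}(3/2,7/2)$. The same display holds with $2$ and $3/2$ in place of $2+\sqrt2$ and $13/4$, and with the sum taken over $i\le k$. □

## 4 A Lower Bound for Arbitrary Feature Maps

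Pure differential privacy allows $n_0$ records to reveal $O(n_0\varepsilon)$ nats about $A$. We show that a Laplace sketch essentially reveals only a fraction $O(\log d/\sqrt s)$ of this amount.

### 4.1 A Single Feature

**Lemma 4.** *Let $G\in\mathbb R^{q\times p}$ be standard Gaussian, and let $f:\mathbb R^q\to[0,1]$ have mean $a>0$ under $\mathcal N(0,I_q)$. Set $F=\mathbf E_gf(Gg)$, with $g$ uniform on the unit sphere of $\mathbb R^p$, and $L=\log(e/a)$. Then $\mathbf EF=a$, and*

1. $\mathbf EF^2\le a^{4/3}+2ae^{-p/8}$;
2. $\operatorname{Var}F\le Ca^2L^2/p$ *if* $L^2\le p$;
3. $\mathbf E|F-a|\le CaL/\sqrt p$.

*Proof.* For independent $g,g'$, the variable $\rho=\langle g,g'\rangle$ is symmetric and satisfies $\mathbf Ee^{t\rho}\le e^{t^2/(2p)}$. Given $g,g'$, the vectors $Gg$ and $Gg'$ are $\rho$-correlated standard Gaussians. Let $w_j$ be the squared norm of the degree-$j$ Hermite component of $f$. Then
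$$\mathbf EF^2=a^2+\mathbf E\psi(|\rho|),\qquad\psi(t)=\sum_{j\ge1}w_{2j}t^{2j}.$$
For $t\in[0,1]$, Gaussian hypercontractivity [26] gives
$$a^2+\psi(t)\le\sum_{j\ge0}w_jt^j\le\|f\|_{1+t}^2\le a^{2/(1+t)}\le a^2e^{2tL}.$$
Splitting at $|\rho|=1/2$ proves the first claim.

The ratio $\psi(t)/t^2$ is nondecreasing. Comparing $t$ with $\max(t,1/L)$ gives $\psi(t)\le a^2L^2t^2e^{2+2tL}$. Since $\mathbf E[\rho^2e^{2|\rho|\sqrt p}]\le C/p$, the second claim follows. It implies the third when $L^2\le p$. Otherwise use $\mathbf E|F-a|\le2a$. □

### 4.2 The Whole Sketch

Two difficulties remain. The factor $L$ is unbounded for features that are rarely active. Moreover, the sampling fluctuations of the sum may carry information that its mean does not.

**Lemma 5.** *Let $64\log d\le s\le d$ and $N=n_0\varepsilon\le d^3$. Let $Y$ be a Laplace sketch with budget $\varepsilon$ and fixed seed, applied to $n_0$ i.i.d. records from $\pi_A$. There is a random variable $Y'$ with*
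$$d_{\rm TV}\big((A,Y),(A,Y')\big)\le\frac1{10},\qquad I(A;Y')\le\frac{CN\log d}{\sqrt s}.$$

*Proof.* The vector $v=\Phi(x,h)/\varepsilon$ satisfies $\|v\|_1\le1$. Let $\nu_A$ and $\nu_0$ be its laws for $x\sim\pi_A$ and $x\sim\pi_0$. Lemma 4, with $(q,p)=(d,s)$, applies to any $[0,1]$-valued function of $v$ after averaging over $h$.

Let $a_j=\nu_0|v_j|$, so that $\sum_ja_j\le1$. Call $j$ *rare* if $a_j<d^{-24}$, and *common* otherwise. There are at most $d^{24}$ common coordinates. Define $Y'$ by setting the rare features to zero and keeping all the noise.

*Step 1: rare features.* Let $q_j$ be the density of $\xi_j$, and let $\Lambda_j(v)=q_j(\xi_j-\varepsilon v_j)/q_j(\xi_j)$. Write $\Lambda^{\rm c}$ and $\Lambda^{\rm r}$ for the products over common and rare coordinates. Let $\tau(A)$ be the total variation distance between the two sketches of a single record from $\pi_A$. By Cauchy–Schwarz,
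$$4\tau(A)^2\le\mathbf E_\xi\Big(\mathbf E_v\big[\Lambda^{\rm c}(v)(\Lambda^{\rm r}(v)-1)\big]\Big)^2=\mathbf E_{v,v'}\Big[\mathbf E_\xi[\Lambda^{\rm c}(v)\Lambda^{\rm c}(v')]\Big(\prod_{j\text{ rare}}(1+\kappa_j)-1\Big)\Big].$$
Here $v,v'\sim\nu_A$ are independent, and $\kappa_j=\mathbf E_\xi[(\Lambda_j(v)-1)(\Lambda_j(v')-1)]$.

We have $0\le\Lambda^{\rm c}\le e$ and $|\kappa_j|\le4\varepsilon^2|v_j||v_j'|$, so that $\sum_j|\kappa_j|\le4$. Therefore $\tau(A)^2\le C\varepsilon^2\sum_{j\text{ rare}}(\nu_A|v_j|)^2$. Lemma 4(1) now gives $\mathbf E\tau(A)^2\le C\varepsilon^2d^{-8}$.

Erase the rare features one record at a time. Given $A$, the other records add an independent vector, so each step costs at most $\tau(A)$ in total variation. The total is at most $n_0\mathbf E\tau(A)\le CNd^{-4}\le1/10$.

*Step 2: mean and fluctuation.* From now on we keep only the common coordinates. Let $Y_0'$ be the corresponding sketch of $n_0$ i.i.d. records from $\pi_0$. For each $A$, take i.i.d. copies $(v^i,v'^i)$ of a coupling of $\nu_A$ and $\nu_0$, and let $D=\varepsilon\sum_i(v^i-v'^i)$. Convexity of KL and (2) give
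$$\mathrm{KL}(P_{Y'|A}\|P_{Y_0'})\le2\sum_j\mathbf E[\phi(D_j)\mid A].$$
Split $D_j$ into its conditional mean and a centered part, and apply (1). This yields
$$I(A;Y')\le2N\,\mathbf E\|\nu_Av-\nu_0v\|_1+n_0\varepsilon^2\,\mathbf E\|v-v'\|^2.\tag{4}$$
Lemma 4(3), applied to the positive and negative parts of each $v_j$, bounds the first expectation by
$$\frac C{\sqrt s}\sum_{j\text{ common}}a_j\log\frac e{a_j}\le\frac{C\log d}{\sqrt s}.$$

*Step 3: the coupling.* Let $T=\lceil\log_2s\rceil$ and $Q_0=0$. For $1\le t\le T$, let $Q_t(v)$ round each coordinate of $v$ toward zero to a multiple of $2^{-t}$. Then $Q_t$ determines $Q_{t-1}$, and
$$\|v-Q_t(v)\|^2\le\|v-Q_t(v)\|_\infty\|v-Q_t(v)\|_1\le2^{-t}.$$
Let $\tau_t(A)$ be the total variation distance between the laws of $Q_t$ under $\nu_A$ and $\nu_0$.

Match as much mass as possible within each cell of $Q_T$. Then match the remaining mass within the cells of $Q_{T-1}$, and so on. Matching at finer levels preserves the difference of the two masses in each coarser cell. Hence this coupling satisfies $\mathbb P[Q_t(v)\ne Q_t(v')\mid A]=\tau_t(A)$ for every $t$. Considering the finest level of agreement, we obtain
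$$\mathbf E\|v-v'\|^2\le\frac4s+8\sum_{t=1}^T2^{-t}\,\mathbf E\tau_t(A).$$

Summing Lemma 4(3) over the cells gives $\mathbf E\tau_t\le C(1+H(Q_t))/\sqrt s$, where the entropy is taken under $\nu_0$. Let $K_t=\#\{j:|v_j|\ge2^{-t}\}$. We can encode $Q_t$ by $K_t$ position–value pairs and a stop symbol, over an alphabet of size at most $4d^{25}+1$. Thus $H(Q_t)\le C(1+\nu_0K_t)\log d$.

Finally, $\sum_t2^{-t}K_t\le2\|v\|_1\le2$. It follows that $\mathbf E\|v-v'\|^2\le C\log d/\sqrt s$. Since $\varepsilon\le1$, inequality (4) completes the proof. □

### 4.3 The Sample Complexity

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le cd$, $0<\alpha\le c$ and $0<\varepsilon\le1$. If a Laplace sketch with budget $\varepsilon$ is $\alpha$-accurate at size $n$, then*
$$n\ge c\,\frac{kd}{\alpha\varepsilon}\max\Big\{1,\frac{\sqrt{\min(d,k/\alpha)}}{\log d}\Big\}.$$

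*Proof.* Take $s=k\lfloor c_0\min(d/k,1/\alpha)\rfloor$, which is of order $\min(d,k/\alpha)$. By Lemma 2, it suffices to prove that $\ell\varepsilon\ge cd\sqrt s/\log d$. This follows from Lemma 2 if $s<64\log d$, and is immediate if $s\ell\varepsilon>d^3$. Assume that neither holds.

Let $R$ be the public seed, and let $Y$ be the sketch of the $s\ell$ i.i.d. records alone. Partition $\{1,\dots,s\}$ into blocks $J$ of size $k$. Sketches are additive, so from $(Y,B,R)$ we can produce a correctly distributed sketch of each $\mathcal X_J$ and decode it into a projector $P_J$. By Lemma 3, each event
$$\sum_{i\in J}\|P_Jz_i\|^2\ge k/20$$
has probability at least $0.66$.

Replace $Y$ by the variable $Y'$ of Lemma 5. Given $(A,R)$, both are independent of $(B,Z)$. Each event therefore keeps probability at least $1/2$. Apply Lemma 1 conditionally on $(B,R)$, and then Lemma 5:
$$\frac{sd}{200}\le\frac{sd}{160}-\frac{sk}2\le I(Z;Y'\mid B,R)\le I(A;Y'\mid R)\le\frac{Cs\ell\varepsilon\log d}{\sqrt s}.$$
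This is the required bound. □

## 5 Adaptively Chosen Features

Iterative methods, such as power iterations with Laplace noise, choose new features after seeing earlier answers.

**Definition 4** (Laplace protocol). *A Laplace protocol with budget $\varepsilon$ makes any finite number $m$ of queries. At step $t$, it chooses $f_t:\mathcal B\to\mathbb R$ from its random seed and the earlier answers. It receives $y_t=\sum_if_t(x_i)+\xi_t$, where $\xi$ is unit noise. We require $\sum_t|f_t(x)|\le\varepsilon$ for every $x$, seed and sequence of answers.*

Such a protocol is $\varepsilon$-DP. The definition allows any mixture of sequential and parallel composition.

Until Theorem 2, we fix the seed and run the protocol on a dataset $X$ of $n_0$ i.i.d. records from $\pi_A$. Write
$$Y=(y_t)_{t\le m},\qquad u_t=\sum_if_t(x_i),\qquad\bar u_t=n_0\pi_Af_t,\qquad N=n_0\varepsilon .$$

### 5.1 Sampling Fluctuations

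**Lemma 6.** $K:=\mathbf E\sum_t\phi(u_t-\bar u_t)\le5n_0\varepsilon^2$.

*Proof.* Note first that $K\le2N<\infty$. Compare the protocol with one that receives $\bar u_t+\xi_t$. The chain rule and (2) give $I(X;Y\mid A)\le2K$.

Now fix $A$ and a sequence of queries. As a function of i.i.d. records, $\Gamma=\sum_t\phi(u_t-\bar u_t)$ has mean at most $n_0\varepsilon^2/2$. Replacing one record changes it by at most $2\varepsilon$. The bounded differences inequality [24] gives $\log\mathbf Ee^{4\Gamma}\le2n_0\varepsilon^2+8n_0\varepsilon^2$. By (3), conditionally on $A$, we get $4K\le2K+10n_0\varepsilon^2$. □

### 5.2 Features under an Arbitrary Posterior

Lemma 4 no longer controls $\pi_Af$ once the law of $A$ has been conditioned on earlier answers. We apply it instead to a random section of the subspace. Set $\delta=d^{-3}$ and $p=\lceil100\log^2d\rceil$, and assume $p\le s$. Let $G\in\mathbb R^{s\times p}$ be standard Gaussian and independent of everything else, and let $W=(G,AG)$.

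**Lemma 7.** *The section $W$ has two properties.*

1. *If $G$ is independent of $(A,T)$, then $I(W;T)\le I(A;T)/\lfloor s/p\rfloor$.*
2. *For each $f:\mathcal B\to[0,1]$, there is a function $\hat F(W)\in[0,1]$ such that, with $F=\pi_Af$ and an absolute constant $C_0$,*
$$\mathbf E[\hat F\mid A]=F,\qquad\operatorname{Var}(\hat F\mid A)\le C_0F(F+\delta).$$

*Proof.* Let $O$ be an independent Haar orthogonal $s\times s$ matrix, with disjoint $p$-column blocks $O_1,\dots,O_{\lfloor s/p\rfloor}$. Given $G$, knowing $AG$ amounts to knowing $A$ on a uniformly random $p$-dimensional subspace. Hence $I(W;T)=I(AO_i;T\mid O)$ for each $i$. The matrices $AO_i$ are independent given $O$, so these quantities sum to at most $I(A;T)$.

For the second claim, fix $A$. Apply Lemma 4 to $G$ and to the function $v\mapsto f(\Pi(Av/(2\sqrt d\|v\|)))$, whose Gaussian mean is $F$. The resulting average $\hat F$ depends only on $W$. If $F\ge\delta^3$, Lemma 4(2) bounds its variance by $CF^2$. Otherwise, Lemma 4(1) bounds it by $3\delta F$. □

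For a positive variable $V$, write $\operatorname{Ent}V=\mathbf E[V\log V]-\mathbf EV\log\mathbf EV$. The next lemma gives a dichotomy. Either a query can be predicted, or there is a bit whose information about $A$ is substantially visible in $W$.

**Lemma 8.** *Let $A$ have an arbitrary law. Let $f:\mathcal B\to[0,1]$, $F=\pi_Af$, $a=\mathbf EF$ and $E=\operatorname{Ent}(F+\delta)$. Let $0<\eta\le1$, $a'\ge a$ and $N\le1/\delta$.*

1. *If $E\le\eta a'$, then $\mathbf E\phi(N(F-a))\le7N\sqrt\eta\,a'$.*
2. *If $E>\eta a'$, let $\zeta$ be a bit with $\mathbb P[\zeta=1\mid A,G]=(F+\delta)/4$. Then, for an absolute constant $C_1$,*
$$\frac E4\le I(A;\zeta)\le\frac{C_1}\eta I(W;\zeta).$$

The proof is in Appendix A.

### 5.3 The Information in a Transcript

**Lemma 9.** *If $s\ge C\log^2d$ and $N\le d^3$, then*
$$I(A;Y)\le C\Big(\frac{N\log d}{\sqrt s}+n_0\varepsilon^2\Big).$$

*Proof.* Set $\eta=2C_1/\lfloor s/p\rfloor\le1$. We insert extra bits, called *hints*, into the transcript. The protocol does not use them.

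Before $y_t$ is revealed, let $f_t^\pm$ be the positive and negative parts of $f_t/\varepsilon$, and let $F_t^\pm=\pi_Af_t^\pm$. Apply Lemma 8 to both functions with $a'=a+1/m$, under the posterior of $A$ given everything revealed so far. If either function falls in case 2, reveal a fresh bit $\zeta$ for it, update the posterior and repeat. When both fall in case 1, reveal $y_t$. Let $a_t^\pm$ be the posterior means of $F_t^\pm$ at that moment.

Let $T_j$ consist of the first $j$ revealed items, padded with blanks after termination. The type of each item is determined by the earlier ones. The chain rule thus splits $I(A;T_j)$ as $I_{\rm hint}+I_{\rm ans}$.

*Answers.* Use $N(a_t^+-a_t^-)+\xi_t$ as the reference law for $y_t$. By (2), (1) and Lemma 8(1), the information in $y_t$ given the past is at most
$$6\,\mathbf E[\phi(u_t-\bar u_t)\mid\text{past}]+42N\sqrt\eta\,\Big(a_t^++a_t^-+\frac2m\Big).$$
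The budget gives $\sum_t(F_t^++F_t^-)\le1$. By the tower property, the expected sum of $a_t^++a_t^-$ over the answers in $T_j$ is at most $1$. Hence
$$I_{\rm ans}\le6K+126N\sqrt\eta .$$

*Hints.* The matrix $G$ remains independent of $A$ and the transcript. Lemma 8(2), the chain rule and Lemma 7(1) give
$$I_{\rm hint}\le\frac{C_1}\eta I(W;T_j)\le\frac12I(A;T_j).$$
Since $I_{\rm hint}\le j\log2$ is finite, we conclude that $I(A;T_j)\le12K+252N\sqrt\eta$ for every $j$.

Each hint contributes at least $\eta/(4m)$ conditionally on the past. The expected number of hints is therefore finite, and the process terminates almost surely. Thus $Y$ is determined by the full transcript, and $I(A;Y)\le\lim_jI(A;T_j)$. Lemma 6 completes the proof. □

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le cd$, $0<\alpha\le c$ and $0<\varepsilon\le1$. If a Laplace protocol with budget $\varepsilon$, followed by any decoder, is $\alpha$-accurate at size $n$, then*
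$$n\ge c\,\frac{kd}{\alpha\varepsilon}\min\Big\{\frac{\sqrt k}{\log d},\ \frac1\varepsilon\Big\}.$$

*Proof.* Take $s=k$. As in Theorem 1, we may assume that $k\ge C\log^2d$ and $k\ell\varepsilon\le d^3$. Run the protocol on $\mathcal X_\emptyset$. The zero records contribute known amounts to the answers, so Lemma 9 applies with $n_0=k\ell$ for each seed $R$. Together with Lemmas 1 and 3(2), it gives
$$\frac{kd}{200}\le I(Z;Y\mid B,R)\le I(A;Y\mid R)\le Ck\ell\varepsilon\Big(\frac{\log d}{\sqrt k}+\varepsilon\Big).$$
We conclude with $\ell\le400\alpha n/k$. □

## 6 Utility Guarantees for Random Quadratic Features

Let $\Omega=[\omega_1,\dots,\omega_{2m}]$ have i.i.d. $\mathcal N(0,I_d)$ columns. Up to scaling, the PCA mechanism of [1, Section 4.1.2] releases
$$y_j=\omega_j^TM_{\mathcal X}\omega_j+e_j,\qquad1\le j\le2m,\tag{5}$$
where the $e_j$ are independent Laplace variables of scale $\|\Omega\|^2/(n\varepsilon)$. After rescaling, this is a Laplace sketch with budget $\varepsilon$.

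We first estimate $M_{\mathcal X}$ in Frobenius norm from half of the sketch. The other half then corrects this estimate in operator norm.

**Theorem 3.** *Let $1\le k\le d$, $0<\alpha\le1$ and $\varepsilon>0$. For a suitable $m=O(d\min(d,k/\alpha))$, the sketch (5) is $\alpha$-accurate at every size*
$$n\ge C\,\frac{kd}{\alpha\varepsilon}\sqrt{\min(d,k/\alpha)}.$$
*The decoder solves one semidefinite program and computes one eigendecomposition.*

*Proof.* Let $m\ge d$, $M=M_{\mathcal X}$ and $\beta=36m/(n\varepsilon)$. With probability at least $0.99$ we have $\|\Omega\|^2\le36m$, so the noise scale $\beta'$ is at most $\beta$. The decoder adds to each entry an independent variable, which is zero with probability $(\beta'/\beta)^2$ and Laplace of scale $\beta$ otherwise. Characteristic functions show that the total noise is Laplace of scale $\beta$. At a cost of $0.01$ in probability, we may thus assume that the $e_j$ have scale $\beta$ and are independent of $\Omega$.

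For symmetric $D$, set
$$|D|^2=\mathbf E(\omega^TD\omega)^2=2\|D\|_F^2+(\operatorname{tr}D)^2 .$$
Hypercontractivity gives $\|\omega^TD\omega\|_{L^4}\le3|D|$. By Hölder's inequality, $\mathbf E|\omega^TD\omega|\ge c|D|$.

*Step 1: a first estimate.* Let $\tilde M$ minimize $\sum_{j\le m}|y_j-\omega_j^TM'\omega_j|$ over $M'\succeq0$ with $\operatorname{tr}M'\le1$. Set $\Delta=M-\tilde M$ and
$$\Xi=\sup_{D=D^T,\ \|D\|_*\le1}\Big|\frac1m\sum_{j\le m}|\omega_j^TD\omega_j|-\mathbf E|\omega^TD\omega|\Big| .$$
Symmetrization and contraction [24], with independent random signs, give
$$\mathbf E\,\Xi\le4\,\mathbf E\Big\|\frac1m\sum_{j\le m}\pm\,\omega_j\omega_j^T\Big\|\le C\sqrt{d/m}.$$
The last step is Bernstein's inequality on a $1/4$-net of the sphere of size at most $9^d$.

Since $M$ is feasible,
$$c|\Delta|-\Xi\|\Delta\|_*\le\frac1m\sum_{j\le m}|\omega_j^T\Delta\omega_j|\le\frac2m\sum_{j\le m}|e_j| .$$
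Moreover $\|\Delta\|_*\le\min(2,\sqrt d\,|\Delta|)$. By Markov's inequality, with probability at least $0.9$ we have $|\Delta|\le\sigma$, where
$$\sigma=\begin{cases}C\beta&\text{if }m\ge C_2d^2,\\C(\sqrt{d/m}+\beta)&\text{otherwise.}\end{cases}$$
Here $C\ge1$, and the absolute constant $C_2$ is large enough to absorb the term $\Xi\sqrt d\,|\Delta|$. We condition on the first half of the sketch, and assume that this event holds.

*Step 2: debiasing.* For $j>m$, let $r_j=y_j-\omega_j^T\tilde M\omega_j=\omega_j^T\Delta\omega_j+e_j$. Then
$$\|r_j\|_{L^4}\le C\sigma,\qquad\mathbf E\big[r_j(\omega_j\omega_j^T-I)\big]=2\Delta .$$
Let $\bar r_j$ be $r_j$ clipped to $[-\tau,\tau]$, where $\tau=\sigma\sqrt{m/d}$. Set
$$\hat M=\tilde M+\frac1{2m}\sum_{j>m}\bar r_j(\omega_j\omega_j^T-I).$$
Fix a unit vector $v$, and let $\chi_j=(\omega_j^Tv)^2-1$. Since $|r_j-\bar r_j|\le r_j^2/\tau$, the bias of $v^T\hat Mv$ is at most $C\sigma^2/\tau$. For integers $q\ge2$,
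$$\mathbf E|\bar r_j\chi_j|^q\le\tau^{q-2}\|r_j\|_{L^4}^2\|\chi_j\|_{L^{2q}}^q\le q!\,C\sigma^2(C\tau)^{q-2}.$$
Bernstein's inequality on the same net gives, with probability at least $0.9$,
$$\|\hat M-M\|\le C\Big(\frac{\sigma^2}\tau+\sigma\sqrt{\frac dm}+\frac{\tau d}m\Big)\le C\sigma\sqrt{\frac dm}.$$

*Step 3: the projector.* The projector onto the top $k$ eigenvectors of $\hat M$ has excess risk at most
$$2k\|\hat M-M\|\le Ck\Big(\frac dm+\frac{\sqrt{md}}{n\varepsilon}\Big),$$
and the term $d/m$ is absent when $m\ge C_2d^2$. If $k/\alpha\le d$, take $m=\lceil C'kd/\alpha\rceil$ with $C'$ a large constant. Otherwise take $m=\lceil C_2d^2\rceil$. In both cases, the assumption on $n$ makes the excess risk at most $\alpha$. The total failure probability is below $1/3$. □

**Summary** For comparison, one may add to $\sum_ix_ix_i^T$ a matrix $D$ with density proportional to $e^{-\varepsilon\|D\|_*}$ [6]. This is $\varepsilon$-DP, and $\|D\|\le Cd/\varepsilon$ with probability at least $1-e^{-d}$ [7, Theorem D.10]. This known result gives the upper bound in the first row of Table 1.

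| Mechanisms | Necessary | Sufficient |
|---|---|---|
| All $\varepsilon$-DP algorithms | $1$ (Lemma 2) | $1$ ([6, 7]) |
| Laplace sketches | $\sqrt{\min(d,k/\alpha)}/\log d$ (Theorem 1) | $\sqrt{\min(d,k/\alpha)}$ (Theorem 3) |
| Laplace protocols | $\min(\sqrt k/\log d,\,1/\varepsilon)$ (Theorem 2) | $\sqrt{\min(d,k/\alpha)}$ (Theorem 3) |

Table 1: Number of records for $\alpha$-accurate PCA, in units of $kd/(\alpha\varepsilon)$ and up to absolute constants, for $k\le cd$, $\alpha\le c$ and $\varepsilon\le1$.

## 7 Discussion and Perspectives

**Features and noise** In the range of Table 1, random quadratic features are optimal among Laplace sketches up to a factor $O(\log d)$. When $k$ is proportional to $d$ and $\alpha$ is a small constant, the best Laplace sketch needs $d^{5/2}/\varepsilon$ records up to that factor. Correlated noise needs only order $d^2/\varepsilon$. By Section 2.2, for deterministic features and $\varepsilon\le1/2$, no other log-concave noise with independent coordinates closes this gap.

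**Adaptivity** For a small constant $\alpha$ and $\varepsilon\le k^{-1/2}$, Theorems 2 and 3 match up to $O(\log d)$. In this regime, one pass with the sketch of [1] is nearly as good as any iterative Laplace protocol.

**Open challenges** We do not know whether the factor $\log d$ can be removed from Theorem 1. The adaptive bound gives no polynomial separation for constant $\varepsilon$, because the coupling of Lemma 5 needs the features to be fixed in advance. It also leaves open whether adaptivity improves the dependence on $\alpha$. Finally, our bounds concern worst-case PCA, and do not settle the same question for clustering or mixture modeling.

## A Proof of the Dichotomy

*Proof of Lemma 8.* Let $r=(F+\delta)/(a+\delta)$ and $\lambda(r)=r\log r-r+1$. Then $\mathbf Er=1$ and $E=(a+\delta)\mathbf E\lambda(r)$. We use the elementary bounds
$$\frac{(r-1)^2}{2(r+1)}\le\lambda(r)\le(r-1)^2 .$$

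**First claim.** Let $w=(F-a)^2/(F+a+2\delta)$, so that $\mathbf Ew\le2E\le2\eta a'$. If $F+a\le\delta$, then $\phi(N(F-a))\le\frac32N^2\delta w\le\frac32Nw$. Otherwise $\phi(N(F-a))\le N|F-a|\le N\sqrt{3(F+a)w}$. By Cauchy–Schwarz,
$$\mathbf E\phi(N(F-a))\le3N\eta a'+N\sqrt{12\eta aa'}\le7N\sqrt\eta\,a'.$$

**Second claim.** Let $V=(F+\delta)/4\in(0,1/2]$. Then $I(A;\zeta)=\operatorname{Ent}V+\operatorname{Ent}(1-V)$. The function $t\log t-(1-t)\log(1-t)$ is convex on $(0,1/2]$, so $\operatorname{Ent}(1-V)\le\operatorname{Ent}V$. Hence
$$E/4\le I(A;\zeta)\le E/2 .$$
It remains to show that $I(W;\zeta)\ge c\eta E$.

Let $\hat r=(\hat F+\delta)/(a+\delta)$ and $\rho=F/(a+\delta)\le r$. By Lemma 7(2), $\mathbf E[\hat r\mid A]=r$ and $\operatorname{Var}(\hat r\mid A)\le C_0r\rho$. For $0<\theta\le1/2$, the function $1+\theta(\hat r-1)$ of $W$ is positive and has mean one. Conditioning on $\zeta=1$ reweights the law by $r$. The Donsker–Varadhan inequality thus gives
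$$I(W;\zeta)\ge\mathbb P[\zeta=1]\,\mathrm{KL}(P_{W|\zeta=1}\|P_W)\ge\frac{a+\delta}4\,\mathbf Eh,\tag{6}$$
where
$$h=r\,\mathbf E\big[\log(1+\theta(\hat r-1))\mid A\big]-\theta(r-1).$$
The subtracted term has mean zero. We claim that, for $\theta$ below a small absolute constant,
$$h\ge c\theta\lambda(r)-C\theta^2\rho .\tag{7}$$
Let $c_1=1/(2+8C_0)$.

*Case $\theta r\le c_1$.* Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$,
$$h\ge\theta(r-1)^2-\theta^2r\big[(r-1)^2+C_0r\rho\big].$$
Treating $r\le2$ and $r>2$ separately shows that $r^2\rho\le4\rho+4r(r-1)^2$. Therefore $h\ge\frac\theta2(r-1)^2-4C_0\theta^2\rho$, which gives (7).

*Case $\theta r>c_1$.* For small $\theta$ we have $r\ge4$. Also $\mathbf E[\hat r^2\mid A]\le(1+C_0)r^2$. By the Paley–Zygmund inequality, $\hat r\ge r/2$ with conditional probability at least $c_2=1/(4+4C_0)$. On that event $\hat r-1\ge r/4$, and the logarithm in $h$ is always at least $-2\theta$. Thus, if $3\theta\le\frac{c_2}2\log(1+c_1/4)$,
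$$h\ge r\big[c_2\log(1+\theta r/4)-3\theta\big]\ge\frac{c_2}2\,r\log(1+\theta r/4)\ge\frac{c_2\theta}8\,r\log(1+r).$$
The last step uses concavity of the logarithm. Since $r\log(1+r)\ge\lambda(r)$ for $r\ge1$, inequality (7) holds here too.

Combining (6), (7) and $a<E/\eta$, we obtain
$$4I(W;\zeta)\ge c\theta E-C\theta^2a\ge\theta E\,(c-C\theta/\eta).$$
Taking $\theta$ to be a small absolute multiple of $\eta$ completes the proof. □
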